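# Distributed Graph Neural Network Training with Sublinearly Many Stale Representation Synchronizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a Graph Neural Network (GNN) on a partitioned graph requires representations from other subgraphs, and caching them saves communication at the price of staleness. For $T$ epochs and $M$ subgraphs, the DIGEST framework of Chai et al. gives the rate $O(T^{-2/3}M^{-1/3})$, with a proof that refreshes the cache in every epoch. This paper proposes ACORN (Adjoint-COrrected Representation syNchronization). Under the same smoothness assumptions, ACORN is within a factor of two of the $O(1/T)$ guarantee of full-graph gradient descent while synchronizing only $S=O(T^{3/4})$ times. For a fixed architecture, its periodic version has the rate $\tilde O(T^{-1}+S^{-4/3}M^{-1/3})$. These bounds use cached Jacobians. With cache entries of the usual size, $1+\tilde O(Tn^{-1/3})$ synchronizations suffice on an $n$-node graph, for every partition and width. With Lipschitz $q$-th derivatives and a cache of order $q\ge1$, the count falls to $O(T^{1/2+1/(4q)})$. We also prove that the underlying gradient error bound is optimal, up to logarithms, in the staleness and the sampling budget.

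## 1 Introduction

*Graph Neural Networks* are a standard model for relational data [1], but many graphs are too large for one device. Distributed training gives one subgraph to each worker. "*Partition-based*" methods [2] omit cut edges from local training, which loses information. "*Propagation-based*" methods [3] keep these edges and exchange neighbor data at every step.

Stale representations [4, 5] offer a compromise. PipeGCN [6] and IGLU [7] obtain the rate $O(T^{-2/3})$ for the squared gradient norm, and DIGEST [8, Theorem 2] obtains $O(T^{-2/3}M^{-1/3})$. SAT [9] and SNI-GNN [10] predict representations from their history. In a stochastic setting, CE-FedGNN [11] obtains $O(T^{-1/2})$ with $O(T^{3/4})$ exchanges. To reach gradient norm $\epsilon$, the bounds of [6, 8, 11] all require on the order of $\epsilon^{-3}$ exchanges, whereas exact gradient descent requires $\epsilon^{-2}$. These guarantees therefore do not show that staleness saves any synchronization.

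We show that it does, once the workers train on a different local objective. Our contributions are as follows.

- **Proposing a local objective that is insensitive to staleness.** With Lipschitz gradients only, cached Jacobians give gradient error $O(r^2)$ at distance $r$ from the last synchronization. Sampling $m$ further cache rows reduces the error at the rate $\tilde O(m^{-1/2})$.
- **Proving the full-graph rate with sublinearly many synchronizations.** ACORN needs $O(\epsilon^{-2})$ epochs and $O(\epsilon^{-3/2})$ synchronizations, and fewer synchronizations as $M$ grows. The exponent $3/2$ normally requires a Lipschitz Hessian [12, 13]. Under that assumption we obtain $5/4$.
- **Establishing a matching lower bound on the gradient error.** It holds for every cache order, already on two-layer networks.

The table compares costs for gradient norm $\epsilon$, omitting logarithms and the initial synchronization. Here $d$ is the width, $D$ is the number of parameters, each worker samples $B$ rows, $m=MB$, and $\delta\approx\min\{1,\sqrt{D/m}\}$. For a centralized method, each full-graph evaluation counts as one epoch and one synchronization.

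| Method | Lipschitz derivative | Epochs | Synchronizations | Row size |
|---|---|---|---|---|
| DIGEST [8] | 1st | $M^{-1/2}\epsilon^{-3}$ | $M^{-1/2}\epsilon^{-3}$ | $d$ |
| Gradient descent | 1st | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $d$ |
| **ACORN, $q=0$** | 1st | $\epsilon^{-2}$ | $\min\{\delta,m^{-1/3}\}\epsilon^{-2}$ | $d$ |
| **ACORN, $q=1$** | 1st | $\epsilon^{-2}$ | $\delta^{1/2}\epsilon^{-3/2}$ | $dD$ |
| Restarted acceleration [14] | 2nd | $\epsilon^{-7/4}$ | $\epsilon^{-7/4}$ | $d$ |
| Lazy Hessians [13] | 2nd | $D+\sqrt D\epsilon^{-3/2}$ | $D+\sqrt D\epsilon^{-3/2}$ | $d$ |
| Tensor methods [12] | $q$-th | $\epsilon^{-1-1/q}$ | $\epsilon^{-1-1/q}$ | $dD^q$ |
| **ACORN, $q\ge2$** | $q$-th | $\epsilon^{-2}$ | $\delta^{1/(2q)}\epsilon^{-1-1/(2q)}$ | $dD^q$ |

ACORN builds on known ideas. Caching backward quantities appears in [6, 7], and stale values serve as control variates in [4]. That an adjoint correction doubles the order of accuracy is known in numerical analysis [15] and, as the $2n+1$ rule, in quantum chemistry [16]. Keil et al. [17] use such corrections in trust-region methods. Our sampler is a recursive multilevel Monte Carlo scheme [18] of multilevel Picard type [19], and related estimators for nested expectations appear in [20, 21]. What we add is a combination of these tools that is local to the partition, its sharp error bound, and the resulting synchronization complexity.

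## 2 Background and Problem Formulation

**Graph Neural Networks.** Consider a graph with $n$ nodes, features $x_v$, labels $y_v$ and propagation matrix $P$. As in the analysis of [8], the model is a GCN. It has $L\ge2$ layers of width at most $d$ and parameters $W=(W^1,\dots,W^L)\in\mathbb R^D$. Put $\psi_v^\ell=\sigma$ for $\ell<L$ and $\psi_v^L=Loss(\sigma(\cdot),y_v)$, so that the last layer outputs the node's loss. The forward pass is

$$h_v^0=x_v,\qquad a_v^\ell=\sum_uP_{vu}h_u^{\ell-1},\qquad h_v^\ell=\psi_v^\ell(W^\ell a_v^\ell),\qquad \mathcal L(W)=\frac1n\sum_vh_v^L. \tag{1}$$

The backward pass computes the *adjoints*, for $\ell=L,\dots,2$:

$$\lambda_v^L=\frac1n,\qquad \mu_v^\ell=(W^\ell)^\top(\psi_v^\ell)'(W^\ell a_v^\ell)^\top\lambda_v^\ell,\qquad \lambda_u^{\ell-1}=\sum_vP_{vu}\mu_v^\ell. \tag{2}$$

All of these are functions of $W$. We write $\partial$ for the Jacobian in $W$. Vectors and parameters carry the Euclidean norm, and derivatives carry the operator norm.

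**Distributed Training for GNNs.** The nodes are partitioned arbitrarily among $M$ workers. In an *epoch*, each worker exchanges $O(D)$ numbers with a server, which updates $W$. A *synchronization* refreshes the cache, and its cost grows with the graph. We count $T$ epochs and $S$ synchronizations.

**Challenges.** If the parameters have moved a distance $r$, an ordinary stale gradient can be wrong by order $r$. Gradient descent moves about $\epsilon$ per epoch and tolerates errors of about $\epsilon$, so the cache expires after a constant number of epochs. Expanding $\mathcal L$ itself does not help in general. With Lipschitz gradients only, black-box methods in high dimension need $\Omega(\epsilon^{-2})$ queries, even if each query returns all derivatives [22].

## 3 Proposed Method

ACORN expands the *inputs* of each node around the last synchronization and keeps evaluating the node's nonlinearity exactly.

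### 3.1 Distributed GNN training with adjoint-corrected stale representations

Fix a cache order $q\ge0$, and put

$$\bar q=\max\{q,1\},\qquad p=q+\bar q=\max\{1,2q\}.$$

Let $\bar W$ be the parameters at the last synchronization. Let $\tilde a,\tilde h$ be the Taylor polynomials of $a,h$ at $\bar W$ of degree $q$. Let $\tilde\lambda,\tilde\mu$ be those of $\lambda,\mu$ of degree $\bar q-1$, and set $\tilde\mu^1_v=0$. The *row* of $(v,\ell)$ holds these four polynomials and $y_v$. For $q\le1$ the cached adjoints are constants. Taylor expansion is linear, so

$$\tilde a_v^\ell=\sum_uP_{vu}\tilde h_u^{\ell-1},\qquad \tilde\lambda_u^{\ell-1}=\sum_vP_{vu}\tilde\mu_v^\ell\qquad(\ell\ge2). \tag{3}$$

Define the local objective

$$\phi_v^\ell(W,a)=\big\langle\tilde\lambda_v^\ell(W),\psi_v^\ell(W^\ell a)\big\rangle-\big\langle\tilde\mu_v^\ell(W),a\big\rangle .$$

By (3), $\sum_v\langle\tilde\mu_v^\ell,a_v^\ell\rangle=\sum_u\langle\tilde\lambda_u^{\ell-1},h_u^{\ell-1}\rangle$ for $\ell\ge2$. The sum over layers therefore telescopes, and for every $W$,

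$$\mathcal L(W)=\sum_{\ell=1}^L\sum_v\phi_v^\ell\big(W,a_v^\ell(W)\big). \tag{4}$$

If we replace $a_v^\ell$ by $\tilde a_v^\ell$, the owner of $v$ can compute its terms alone. This changes little, because by (2) the gradient of $\phi_v^\ell$ in $a$ vanishes at the synchronization point for $\ell\ge2$, while $a_v^1$ is constant.

**Sampling the remaining error.** Take weights $w=(w_u)$ and random functions $Y_{u,i}$, $i\ge0$, with $Y_{u,0}$ deterministic. Define

$$\mathrm{ML}_j(w,Y)=\sum_uw_uY_{u,0}+\|w\|_1\sum_{i=1}^j2^{i-j}\sum_{s=1}^{2^{j-i}}\operatorname{sgn}(w_{u_{is}})\big(Y_{u_{is},i}-Y_{u_{is},i-1}\big). \tag{5}$$

Here $u_{is}=u$ with probability $|w_u|/\|w\|_1$. All draws are independent, and each occurrence of $Y$ is a fresh copy. If $w=0$, the expression is $0$.

Set $A_{v,0}^\ell=\tilde a_v^\ell$ and $H_{v,0}^\ell=\tilde h_v^\ell$. For $j\ge1$, set

$$A_{v,j}^1=a_v^1,\qquad H_{v,j}^\ell=\sigma(W^\ell A_{v,j}^\ell),\qquad A_{v,j}^{\ell+1}=\mathrm{ML}_j\big((P_{vu})_u,H^\ell\big).$$

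Let $\omega_v^L=1/n$ and $\omega_u^{\ell-1}=\sum_v|P_{vu}|\omega_v^\ell$. If $\omega_v^\ell=0$, then $\phi_v^\ell=0$. For the pairs with $\ell\ge2$ and $\omega_v^\ell>0$, put $Y_{(v,\ell),j}=\phi_v^\ell(W,A_{v,j}^\ell)/\omega_v^\ell$. The surrogate loss is

$$\hat{\mathcal L}(W)=\sum_v\phi_v^1(W,a_v^1)+\mathrm{ML}_k(\omega,Y). \tag{6}$$

Given a budget of $m=MB$ rows, $k$ is the largest positive integer with $(2k+2)^L2^k\le m$, or $0$ if there is none. The choice $k=0$ means no sampling. Unrolling (6) gives a *forest* in which each vertex reads one row.

### 3.2 System design

Let $\Pi$ be the projection onto the parameter set $\mathcal W$ of Assumption 2 below, and let $L_f>0$ be a Lipschitz constant of $\nabla\mathcal L$ on $\mathcal W$.

> **Algorithm 1: ACORN.** Input: $W_1\in\mathcal W$, order $q$, budget $m$, radius $r$.
>
> For $t=1,\dots,T$:
> 1. If $t=1$ or $\|W_t-\bar W\|>r$, synchronize: set $\bar W=W_t$, rebuild the cache, draw a new forest and pull its rows.
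> 2. The workers differentiate their parts of (6) in parallel. The server adds the results to get $g_t=\nabla\hat{\mathcal L}(W_t)$.
> 3. Set $W_{t+1}=\Pi(W_t-g_t/L_f)$.

The cache is rebuilt by one forward and one backward pass in truncated Taylor arithmetic. By (3), each layer of these passes involves only direct neighbors.

The periodic mode, **ACORN-P**, synchronizes at the start of every block of $N$ epochs. If $\|W_t-\bar W\|>r$, it leaves the parameters unchanged for the rest of the block. It outputs the starting point $\hat W$ of the shortest update step that it performed.

### 3.3 Complexity analyses

Put $\kappa=k+1$, and let $s_{\ell,j}$ be the largest number of vertices in the tree of any $A_{v,j}^\ell$, $j\le k$. Then $s_{1,j}=s_{\ell,0}=1$, and by induction

$$s_{\ell,j}\le1+\sum_{i=1}^j2^{j-i}(s_{\ell-1,i}+s_{\ell-1,i-1})\le(2\kappa)^{\ell-1}2^j .$$

By the same calculation, a nonempty forest has at most $(2\kappa)^L2^k\le m$ vertices. The choice of $k$ also gives

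$$2^{-k}\le 2(4\kappa)^L/m,\qquad \kappa\le\log_2(2m). \tag{7}$$

List the forest in preorder and give each worker a block of at most $B$ consecutive vertices. If an edge crosses a block boundary, its parent is an ancestor of the first vertex after that boundary. There is at most one such ancestor per layer. Children enter their parent only through a weighted sum. Hence evaluation and backpropagation cost each worker $O(1)$ vectors per layer, summed or broadcast by the server in $O(L)$ short rounds. This is $O(D)$ numbers per epoch. When $k=0$, an epoch needs only the usual gradient aggregation.

Let $n_+$ be the total size of the subgraphs together with their outside neighbors. For $m\le n_+$, a synchronization moves $O(n_+L)$ rows of $O(dD^q)$ numbers each. The total communication is thus

$$O\big(TMD+S\,n_+LdD^q\big).$$

For $q=0$, total memory and traffic per synchronization have the same order as in DIGEST. For $q\ge1$ they are $D^q$ times larger. In return $S=o(T)$, so as $T\to\infty$ the traffic per epoch tends to the $O(MD)$ of partition-based training.

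## 4 Theoretical Analyses

We first bound the gradient error and then derive the convergence of both modes. The proofs are in the appendix. Fix $K\ge1$.

**Assumption 1.** The derivatives of $\sigma$ and of $Loss(\cdot,y_v)$ of orders $1,\dots,\bar q$ are bounded by $K$, and those of order $\bar q$ are $K$-Lipschitz.

**Assumption 2.** We have $\|\sigma(0)\|\le K$, and $\|x_v\|\le K$ and $\sum_u|P_{vu}|\le K$ for all $v$. The parameters lie in $\mathcal W=\{W:\|W^\ell\|_F\le K\text{ for all }\ell\}$.

For $q\in\{0,1\}$, Assumption 1 is Assumptions 1 and 2 of [8]. Assumption 2 is their boundedness assumption, stated per node so that $K$ need not grow with $n$. For mean aggregation the row sums equal $1$.

Let $\Delta>0$ be an upper bound on $\mathcal L(W_1)-\min_{\mathcal W}\mathcal L$. Constants $C$ depend only on $L,K,q$, and constants in $O(\cdot)$ may also depend on $L_f$ and $\Delta$. They have no other dependence on the graph, the partition or the width. The notation $\tilde O$ also hides $\log^{O(L)}(2mT/\beta)$, where $\beta\in(0,1)$ is the failure probability.

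### 4.1 Error bound on global approximated gradients

**Theorem 1.** *Fix $\bar W\in\mathcal W$ and $r>0$. Let $\mathcal U=\{W\in\mathcal W:\|W-\bar W\|\le r\}$ and $\mathcal E=\nabla\hat{\mathcal L}-\nabla\mathcal L$.*

*(i) Without sampling, $\sup_{\mathcal U}\|\mathcal E\|\le Cr^p$.*

*(ii) With budget $m\ge1$, for each fixed $W\in\mathcal U$, with probability at least $1-\beta$,*
$$\|\mathcal E(W)\|\le Cr^p\log^{2L}(2m)\sqrt{\log(2/\beta)/m}.$$

*(iii) With budget $m\ge1$, with probability at least $1-\beta$,*
$$\sup_{\mathcal U}\|\mathcal E\|\le Cr^p\log^{2L}(2m)\sqrt{\frac Dm\log\frac{2+1/r}{\beta}}.$$

To state the converse, call the following data *public*: the graph, the partition, $W$, $\bar W$, random bits, and all $\tilde h_v^\ell,\tilde\lambda_v^\ell,\tilde\mu_v^\ell$ with $\ell\ge1$. The *private data* of a node are its label, its features and its neighbors' features. A *local estimator* first selects $m$ nodes using public data. It then outputs a sum with one term per worker. Each term is an arbitrary function of the public data and of the private data of that worker's nodes and of all selected nodes. The gradient of (6) is a local estimator.

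**Theorem 2.** *Let $q\ge0$, $m\ge M\ge2$ and $0<r\le1$. There is a distribution over two-layer problems with $D=3$ and $n=6m$, satisfying Assumptions 1 and 2 with $K$ depending only on $q$, and there are $W,\bar W\in\mathcal W$ with $\|W-\bar W\|\le r$, such that every local estimator $g$ has*
$$\big(\mathbb E\|g-\nabla\mathcal L(W)\|^2\big)^{1/2}\ge\frac{(r/4)^p}{48\sqrt m}.$$

Neither exponent in $r^pm^{-1/2}$ can therefore be improved by a local estimator.

### 4.2 Convergence of ACORN

We measure stationarity by the gradient mapping

$$G(W)=L_f\big(W-\Pi(W-\nabla\mathcal L(W)/L_f)\big).$$

Chai et al. assume that the iterates stay bounded without projection. Whenever the projection in Algorithm 1 is never active, Theorems 3 and 4 also hold with $\nabla\mathcal L$ in place of $G$. Put

$$\delta=\min\Big\{1,\ \log^{2L}(2m)\sqrt{D\log(2T/\beta)/m}\Big\},$$

and use no sampling when $\delta=1$.

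**Theorem 3.** *For a sufficiently small constant $c>0$, run ACORN with $r=c(\delta\sqrt T)^{-1/p}$. With probability at least $1-\beta$,*

$$\frac1T\sum_{t=1}^T\|G(W_t)\|^2\le\frac{4L_f\Delta}{T}\qquad\text{and}\qquad S\le1+O\big(\delta^{1/p}\,T^{\frac12+\frac1{2p}}\big). \tag{8}$$

*Without sampling, (8) holds deterministically with $\delta=1$.*

*For $q=0$, a variant that splits the budget among $\lfloor m^{1/3}\rfloor$ single-use forests satisfies the first inequality with $S\le1+\tilde O(Tm^{-1/3})$, with the same probability and no dependence on $D$.*

The standard bound for exact gradient descent is $2L_f\Delta/T$, with $S=T$. Taking $q=1$ gives $S=O(T^{3/4})$ without sampling, and $S\le1+\tilde O(T^{3/4}(D/m)^{1/4})$ with it. Taking $q=0$ and $B=\lfloor n/M\rfloor$ gives $S\le1+\tilde O(Tn^{-1/3})$.

### 4.3 Convergence of periodic ACORN

**Theorem 4.** *Run ACORN-P with any interval $N$, with $T=NS$ and $r=(\delta S)^{-1/(p+1)}$. With probability at least $1-\beta$,*

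$$\|G(\hat W)\|^2=O\Big(\frac1T+\delta^{\frac2{p+1}}S^{-\frac{2p}{p+1}}\Big).$$

*In particular, for $q=1$ and $B\ge1$,*

$$\|G(\hat W)\|^2=O\Big(\frac1T\Big)+\tilde O\Big(\frac{(D/B)^{1/3}}{S^{4/3}M^{1/3}}\Big).$$

The proof in [8] uses representations that are one epoch old, so there $S=T$ and the rate reads $O(S^{-2/3}M^{-1/3})$. Theorem 4 doubles the exponent of $S$ and keeps that of $M$. The step-size condition $\eta<1/L_f$ in [8] forces $M=O(T)$, and in that range our other term, $1/T$, is also $O(T^{-2/3}M^{-1/3})$. For a fixed architecture, $\tilde O(\sqrt T)$ synchronizations already reach the accuracy guaranteed in [8].

## 5 Conclusion

Stale representations can preserve the full-graph convergence rate while a vanishing fraction of the epochs synchronize, and this requires no smoothness beyond Lipschitz gradients. The results are theoretical, and we report no experiments. The constants may be exponential in the depth, and caches of order $q\ge1$ save traffic only when $T$ is large relative to $D$. Theorem 2 shows that the gradient error is optimal. Whether the synchronization count is optimal among all training algorithms remains open.

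## Appendix A: Theoretical Proof

### A.1 Proof of Theorem 1

**Preliminaries.** The set $\mathcal U$ is convex. Increasing $r$ beyond the diameter $2K\sqrt L$ of $\mathcal W$ does not change $\mathcal U$, so we may assume $r\le C$. Also $\sum_v\omega_v^\ell\le K^{L-\ell}$, and hence $\|\omega\|_1\le C$. We drop the indices $v,\ell$ when they are fixed.

**Lemma 1.** *On $\mathcal W$, the derivatives of orders $0,\dots,\bar q$ of $a_v^\ell$, and of $h_v^\ell$ for $\ell<L$, are bounded by $C$ and are $C$-Lipschitz. The derivatives of orders $0,\dots,\bar q-1$ of $\lambda_v^\ell$, and of $\mu_v^\ell$ for $\ell\ge2$, are bounded by $C\omega_v^\ell$ and are $C\omega_v^\ell$-Lipschitz. Moreover, $\nabla\mathcal L$ is $C$-Lipschitz.*

*Proof.* In (1), aggregation multiplies each bound by at most $K$. The chain rule and Assumption 1 pass the bounds from $a_v^\ell$ to $h_v^\ell$. For $\ell=L$ they do so for the derivatives of positive order, which gives the last claim.

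In (2), the matrix that maps $\lambda_v^\ell$ to $\mu_v^\ell$ has bounded, Lipschitz derivatives up to order $\bar q-1$. The product rule passes the bound $C\omega_v^\ell$ from $\lambda_v^\ell$ to $\mu_v^\ell$. The recursion for $\omega$ then gives the bound $C\omega_u^{\ell-1}$ for $\lambda_u^{\ell-1}$. ∎

It follows that the cached polynomials in Lemma 1 and all their derivatives are bounded on $\mathcal W$, by $C$ for $\tilde a,\tilde h$ and by $C\omega$ for $\tilde\lambda,\tilde\mu$. On $\mathcal U$, Taylor's theorem gives

$$\|\tilde a-a\|\le Cr^{q+1},\qquad\|\partial\tilde a-\partial a\|\le Cr^q, \tag{9}$$

and the same bounds for $\tilde h-h$ when $\ell<L$. For $\ell\ge2$, put $z=W^\ell a(W)$ and

$$e(W)=\nabla_a\phi(W,a(W))=(W^\ell)^\top\psi'(z)^\top(\tilde\lambda-\lambda)-(\tilde\mu-\mu),$$

where the second equality uses (2). Taylor's theorem for the adjoints gives

$$\|e\|\le C\omega r^{\bar q},\qquad\text{and}\qquad\|\partial e\|\le C\omega r^{q-1}\ \text{ if }q\ge2. \tag{10}$$

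For a random vector $X$, let $\|X\|_{\rm sg}=\inf\{\alpha>0:\mathbb E\exp(\|X\|^2/\alpha^2)\le2\}$. This is a norm. Jensen's and Markov's inequalities give

$$\|\mathbb EX\|_{\rm sg}\le\|X\|_{\rm sg},\qquad \Pr\big(\|X\|>\|X\|_{\rm sg}\sqrt{\log(2/\beta)}\big)\le\beta. \tag{11}$$

**Lemma 2.** *Let $Y_{u,i}$ be random vectors, with $Y_{u,0}$ deterministic, and let $Y_u^*$ be fixed vectors. Suppose $\|Y_{u,i}-Y_u^*\|_{\rm sg}\le\alpha2^{-i/2}$ for all $u$ and $0\le i\le j$. Then, for an absolute constant $C_0$,*

$$\Big\|\mathrm{ML}_j(w,Y)-\sum_uw_uY_u^*\Big\|_{\rm sg}\le C_0\|w\|_1\,\alpha\sqrt{j+1}\,2^{-j/2}.$$

*Proof.* We first show that independent centered vectors $X_i$ satisfy

$$\Big\|\sum_iX_i\Big\|_{\rm sg}^2\le48V,\qquad V=\sum_i\|X_i\|_{\rm sg}^2. \tag{12}$$

We use the hyperbolic cosine argument of [23]. Convexity of $t\mapsto\cosh\sqrt t$ gives

$$\tfrac12\big(\cosh\|x+y\|+\cosh\|x-y\|\big)\le\cosh\|x\|\cosh\|y\|.$$

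Symmetrize with independent signs and apply this inequality to each sign. For $\theta>0$,

$$\mathbb E\cosh\Big(\theta\Big\|\sum_iX_i\Big\|\Big)\le\prod_i\mathbb E\cosh(2\theta\|X_i\|)\le \exp(4\theta^2V),$$

where the last step uses $\mathbb E\|X_i\|^{2s}\le s!\,\|X_i\|_{\rm sg}^{2s}$ in the power series. Taking $\theta=t/(8V)$ gives $\Pr(\|\sum_iX_i\|>t)\le2\exp(-t^2/(16V))$. Integrating this tail proves (12).

The mean of (5) telescopes to $\sum_uw_u\mathbb EY_{u,j}$. By (11), the bias has sg-norm at most $\|w\|_1\alpha2^{-j/2}$. At level $i$ there are $2^{j-i}$ summands. Each has sg-norm at most $3\|w\|_1\alpha2^{i-j}2^{-i/2}$, conditionally on $u_{is}$ and hence unconditionally. Centering at most doubles this. The summands are independent, so (12) applies with $V\le36\|w\|_1^2\alpha^2j2^{-j}$. ∎

**Lemma 3.** *Let $0\le j\le k$. Let $b=A_{v,j}^\ell-a_v^\ell$ with $\ell\le L$, or $b=H_{v,j}^\ell-h_v^\ell$ with $\ell<L$.*

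*(a) For every realization, $\|b\|+\|\partial b\|\le C\kappa^{\ell-1}r^q$ on $\mathcal U$, and $\partial b$ is $C\kappa^{2(\ell-1)}$-Lipschitz on $\mathcal U$.*

*(b) For fixed $W\in\mathcal U$, $\ \|b(W)\|_{\rm sg}\le C\kappa^{(\ell-1)/2}2^{-j/2}r^{q+1}$.*

*(c) For fixed $W\in\mathcal U$ and a fixed vector $\nu$, $\ \|\partial b(W)^\top\nu\|_{\rm sg}\le C\kappa^{3(\ell-1)/2}2^{-j/2}r^q\|\nu\|$.*

*Proof.* The case $j=0$ follows from Lemma 1 and (9). For $A^1_{v,j}$ we have $b=0$. We proceed by induction over the layers.

*From $A^\ell$ to $H^\ell$.* Let $b=A-a$, $z=W^\ell a$ and $\zeta=W^\ell b$. In a direction $U\in\mathbb R^D$,

$$\partial\zeta[U]=U^\ell b+W^\ell\partial b[U].$$

Thus $\|\zeta\|\le K\|b\|$ and $\|\partial\zeta^\top\nu\|\le\|b\|\|\nu\|+\|\partial b^\top(W^\ell)^\top\nu\|$. Also $\mathrm{Lip}(\partial\zeta)\le2\sup\|\partial b\|+K\,\mathrm{Lip}(\partial b)$. Since $r\le C$, the function $\zeta$ satisfies (a)–(c), and $\|\partial(z+\zeta)\|\le C\kappa^{\ell-1}$.

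Put $b^+=\psi(z+\zeta)-\psi(z)$ and $\Gamma=\psi'(z+\zeta)-\psi'(z)$. Then $\|b^+\|+\|\Gamma\|\le C\|\zeta\|$, which gives (b). Moreover,

$$\partial b^+=\psi'(z+\zeta)\,\partial\zeta+\Gamma\,\partial z=\psi'(z)\,\partial\zeta+\Gamma\,\partial(z+\zeta). \tag{13}$$

The first form gives the size bound in (a). The second gives

$$\|(\partial b^+)^\top\nu\|\le\|\partial\zeta^\top\psi'(z)^\top\nu\|+C\kappa^{\ell-1}\|\zeta\|\|\nu\|.$$

The vector $\psi'(z)^\top\nu$ is deterministic, so (c) follows from (b) and (c) for $\zeta$. Finally,

$$\mathrm{Lip}\big(\partial[\psi(z+\zeta)]\big)\le C\sup\|\partial(z+\zeta)\|^2+C\,\mathrm{Lip}\big(\partial(z+\zeta)\big)\le C\kappa^{2(\ell-1)}, \tag{14}$$

which completes (a). The bounds on $\zeta$ and formulas (13) and (14) use only the claims for $A$. They therefore apply to $\psi(W^\ell A)$ also when $j=0$ or $\ell=L$.

*From $H^\ell$ to $A^{\ell+1}$.* By (3) and (5), $A-a$ is $\tilde a-a$ plus a linear combination of functions $H_{u,i}^\ell-h_u^\ell$. Its coefficients do not depend on $W$, and their absolute values sum to at most $2Kk$. This gives (a). Lemma 2, applied to $H_{u,i}^\ell(W)$ and to $\partial H_{u,i}^\ell(W)^\top\nu$, gives (b) and (c) at the cost of a factor $C\sqrt\kappa$. ∎

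**Error of one local objective.** Fix $(v,\ell)$ with $\ell\ge2$ and $\omega>0$, and fix $j\le k$. Let $b=A_{v,j}^\ell-a$, and define $z,\zeta,\Gamma$ as above. We claim that

$$\nabla\big[\phi(W,A(W))-\phi(W,a(W))\big]=\partial b^\top e+\Xi,\qquad\|\Xi\|\le C\omega\kappa^{L-1}r^{\bar q-1}\|b\|. \tag{15}$$

If $q\le1$, then $\tilde\lambda$ and $\tilde\mu$ are constant. The difference in brackets is $\langle\tilde\lambda,b^+\rangle-\langle\tilde\mu,b\rangle$. By the second form in (13), its derivative in the direction $U$ is

$$\langle e,\partial b[U]\rangle+\big\langle\tilde\lambda,\ \psi'(z)U^\ell b+\Gamma\,\partial(z+\zeta)[U]\big\rangle.$$

This proves (15) without using any second derivative of $\psi$.

If $q\ge2$, write the difference as $\langle e,b\rangle+\langle\tilde\lambda,Q\rangle$, where $Q=\psi(z+\zeta)-\psi(z)-\psi'(z)\zeta$. Then

$$\Xi=\partial e^\top b+\partial\tilde\lambda^\top Q+\partial Q^\top\tilde\lambda,\qquad \partial Q=\Gamma\,\partial\zeta+\big(\Gamma-\psi''(z)[\zeta]\big)\partial z.$$

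Since $\psi''$ is bounded and Lipschitz, Lemma 3(a) gives

$$\|Q\|+\|\partial Q\|\le C\|\zeta\|\big(\|\zeta\|+\|\partial\zeta\|\big)\le C\kappa^{L-1}r^q\|b\|.$$

Together with (10), this proves (15).

**Parts (i) and (ii).** Fix $W\in\mathcal U$ and let $Y^*=\phi(W,a(W))/\omega$. The vector $e(W)$ is deterministic. By (10), (15) and Lemma 3(b,c),

$$\|\nabla Y_{(v,\ell),j}-\nabla Y^*_{(v,\ell)}\|_{\rm sg}\le C\kappa^{3(L-1)/2}2^{-j/2}\big(r^qr^{\bar q}+r^{\bar q-1}r^{q+1}\big)\le C\kappa^{3(L-1)/2}2^{-j/2}r^p.$$

The first-layer terms of (4) and (6) agree. Lemma 2 therefore yields

$$\|\mathcal E(W)\|_{\rm sg}\le C\kappa^{3L/2-1}2^{-k/2}r^p.$$

For $k=0$ the error is deterministic, which proves (i). With budget $m$, (7) gives

$$\|\mathcal E(W)\|_{\rm sg}\le C\kappa^{2L-1}r^p/\sqrt m, \tag{16}$$

and (ii) follows from (11).

**Part (iii).** By Lemma 3(a), (14) and the bounds on $\tilde\lambda,\tilde\mu$, every $\nabla Y_{(v,\ell),j}$ is $C\kappa^{2L-2}$-Lipschitz on $\mathcal U$. For $\ell=L$ this needs no bound on the value of the loss, because $\tilde\lambda^L$ is constant. The coefficients in $\mathrm{ML}_k(\omega,Y)$ have total absolute value at most $C\kappa$. The gradient of the first-layer sum and $\nabla\mathcal L$ are $C$-Lipschitz. Hence $\mathcal E$ is $C\kappa^{2L-1}$-Lipschitz for every realization.

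Take a net of $\mathcal U$ with spacing $r^p/\sqrt m$ and at most $(1+2\sqrt m\,r^{1-p})^D$ points. The logarithm of its size is at most $CD\log(2m)\log(2+1/r)$. Apply (11) and (16) at each net point and take a union bound. Passing from the net to $\mathcal U$ adds at most $C\kappa^{2L-1}r^p/\sqrt m$. Since $\kappa\le\log_2(2m)$, this proves (iii). ∎

### A.2 Proof of Theorem 2

**Construction.** Choose $\sigma$ smooth on $(0,\infty)$, with $\sigma(z)=0$ for $z\le0$, $\sigma(z)=z^{\bar q+1}/(\bar q+1)$ on $[0,\frac12]$, and $\sigma(z)=z$ for $z\ge1$. Let $Loss(o,y)=y\,\sigma(o-o_0)$, where $o_0$ is specified below. Write $W^1=(\theta_1,\theta_2)$ and $W^2=\theta_3$, and put $s=r/4$.

The graph has $2m$ components, each with three nodes $u,u',v$. The nonzero entries of $P$ are $P_{u'u}=1$ and $P_{vu'}=P_{vv}=\frac12$. Split the workers into two groups. One group owns all nodes of types $u$ and $u'$, and the other owns all nodes of type $v$.

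Set $x_{u'}=x_v=(0,1)$ and $y_u=y_{u'}=0$. Each component has its own independent uniform bits $\xi,y\in\{0,1\}$. The label of $v$ is $y$, and $\xi$ enters only $x_u$. Assumptions 1 and 2 hold with $K$ depending only on $q$. When $\theta_3=2$, $\theta_2\ge1$ and $h_{u'}^1\ge0$, the network's output at $v$ is $h_{u'}^1+\theta_2$.

*Case $q\ge1$.* Take $x_u=(\xi,0)$, $o_0=2+s$, $\bar W=(-s,2,2)$ and $W=(s,2+2s,2)$. Near $\bar W$, the functions $h_{u'}^1$, all node losses, $\mu^2$ and $\lambda^1$ vanish identically. The public data therefore do not depend on the bits. At $W$, the derivative of the loss of $v$ in $\theta_2$ is

$$F(\xi,y)=y\Big(s+\frac{\xi s^{q+1}}{q+1}\Big)^q.$$

*Case $q=0$.* Take $x_u=(\xi,1)$, $o_0=4$, $\bar W=(0,2,2)$ and $W=(s,2,2)$. At $\bar W$ we have $h_{u'}^1=2$, and all node losses, $\mu^2$ and $\lambda^1$ vanish. Again the public data do not depend on the bits. At $W$, the derivative of the loss of $v$ in $\theta_1$ is $F(\xi,y)=y\xi s$.

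In both cases $\|W-\bar W\|\le r$, and

$$F(1,1)-F(0,1)-F(1,0)+F(0,0)\ge s^p/2.$$

**Lower bound.** We may assume that $g$ has a finite second moment. Condition on the estimator's random bits, which fixes the selected nodes. At least $m$ components contain no selected node. For each such component $i$, let $\chi_i=(2\xi_i-1)(2y_i-1)$. These variables are orthonormal.

No worker sees both $\xi_i$ and $y_i$. Every worker's term is thus orthogonal to $\chi_i$, and so is $g$. The coordinate of $\nabla\mathcal L(W)$ considered above equals $\frac1n\sum_iF(\xi_i,y_i)$. Its inner product with $\chi_i$ is at least $s^p/(8n)=s^p/(48m)$. By Bessel's inequality,

$$\mathbb E\|g-\nabla\mathcal L(W)\|^2\ge m\Big(\frac{s^p}{48m}\Big)^2=\frac{s^{2p}}{48^2m}.\qquad∎$$

### A.3 Proof of Theorem 3

**One step.** Let $\hat G_t=L_f(W_t-W_{t+1})$, and suppose that $\|g_t-\nabla\mathcal L(W_t)\|\le\tau$. The projection satisfies $\langle g_t,W_{t+1}-W_t\rangle\le-\|\hat G_t\|^2/L_f$. Smoothness then gives

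$$\mathcal L(W_t)-\mathcal L(W_{t+1})\ge\frac1{L_f}\Big(\frac12\|\hat G_t\|^2-\tau\|\hat G_t\|\Big). \tag{17}$$

Since $\Pi$ is nonexpansive,

$$\|G(W_t)\|\le\|\hat G_t\|+\tau. \tag{18}$$

If the projection is inactive, then $\hat G_t=g_t$, and (18) also holds for $\nabla\mathcal L(W_t)$.

**Accuracy.** Put $\gamma=\sqrt{L_f\Delta/T}$ and let $c\le1$. There are at most $T$ synchronizations, each with a fresh forest. Apply Theorem 1(iii) to each, conditionally on the past and with failure probability $\beta/T$. If $\delta=1$, apply Theorem 1(i) instead. Every $g_t$ is evaluated inside the current set $\mathcal U$, and $r\ge c/\sqrt T$. Hence, with probability at least $1-\beta$, all gradient errors are at most

$$C\sqrt{1+\log(1/c)}\;\delta r^p=Cc^p\sqrt{1+\log(1/c)}\big/\sqrt T.$$

For a small enough $c$, depending only on $L,K,q$ and $L_f\Delta$, this is at most $\tau=\gamma/4$.

**Rate.** Let $\rho^2=\frac1T\sum_t\|\hat G_t\|^2$. Summing (17) and applying Cauchy–Schwarz gives $\rho^2/2-\gamma\rho/4\le\gamma^2$. Hence $\rho\le7\gamma/4$. By (18) and Minkowski's inequality,

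$$\frac1T\sum_t\|G(W_t)\|^2\le(\rho+\tau)^2\le4\gamma^2.$$

**Synchronizations.** The path of the iterates has length at most $T\rho/L_f\le2\sqrt{T\Delta/L_f}$. Between consecutive synchronizations it covers a distance greater than $r$. Therefore

$$S\le1+\frac{2\sqrt{T\Delta/L_f}}{r},$$

which gives (8).

**The variant for $q=0$.** Let $J=\lfloor m^{1/3}\rfloor$. At each synchronization draw $J$ independent forests, each with budget $J^2$. Use each forest for one epoch, and also synchronize when they run out. Take

$$r=\frac{cJ}{\sqrt{T\log(2T/\beta)}\,\log^{2L}(2m)}.$$

The draws that define the forest of epoch $t$ are independent of $(\bar W,W_t)$. By Theorem 1(ii) and a union bound over the epochs, all errors are at most $\gamma/4$ with probability at least $1-\beta$, provided $c$ is small. The bounds on the rate and the path length are unchanged. The forests run out at most $T/J$ times, so

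$$S\le1+\frac TJ+\frac{2\sqrt{T\Delta/L_f}}r=1+\tilde O(Tm^{-1/3}).\qquad∎$$

### A.4 Proof of Theorem 4

We have $r\ge T^{-1/2}$ and $\delta r^p=1/(Sr)$. As in A.3, with probability at least $1-\beta$, every performed step has gradient error at most $\tau=C/(Sr)$.

Let $\rho_*$ be the smallest $\|\hat G_t\|$ among the performed steps, and suppose that $\rho_*\ge4\tau$. By (17), each performed step decreases $\mathcal L$ by at least

$$\frac{\|\hat G_t\|^2}{4L_f}\ge\max\Big\{\frac{\rho_*^2}{4L_f},\ \frac{\rho_*}4\|W_{t+1}-W_t\|\Big\}.$$

Each block either performs $N$ steps or moves farther than $r$. Summing over the $S$ blocks gives

$$S\min\Big\{\frac{N\rho_*^2}{4L_f},\ \frac{\rho_*r}4\Big\}\le\Delta.$$

In all cases, therefore,

$$\rho_*\le\max\Big\{4\tau,\ 2\sqrt{L_f\Delta/T},\ \frac{4\Delta}{Sr}\Big\}.$$

By (18), $\|G(\hat W)\|\le\rho_*+\tau$. Substituting $1/(Sr)=\delta^{1/(p+1)}S^{-p/(p+1)}$ proves the first bound. For $q=1$ we have $p=2$ and $\delta^{2/3}=\tilde O\big((D/(MB))^{1/3}\big)$, which proves the second. ∎
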